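# A short proof of the parameter bound for optimistic optimization of piecewise affine functions over polytopes

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper concerns deterministic optimistic optimization of a nonconstant continuous piecewise affine (PWA) function over a full-dimensional polytope that is triangulated and then refined by repeated edgewise subdivision. Xu, van den Boom, and De Schutter expressed the two parameters of the algorithm through a Lipschitz constant, the initial mesh size, and the ratio of successive mesh sizes. We give a short proof of their result that uses neither volumes nor congruence classes. It applies to every subdivision factor $k\ge2$, so their lower bound on $k$ can be dropped. The ratio of successive mesh sizes was treated as independent of the depth, but it can vary, and we take its maximum. This agrees with the original definition whenever the ratio is constant. An example shows that the statement can fail if the ratio is instead taken at any one fixed depth.

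*Key words:* Piecewise affine function; optimistic optimization; edgewise subdivision.

## 1 Introduction

Deterministic optimistic optimization (DOO) [6] minimizes a function by exploring a hierarchical partition of the feasible set. It needs constants $\nu>0$ and $\rho\in(0,1)$ such that the function varies by at most $\nu\rho^h$ between a minimizer and the representative point of its cell at depth $h$ [5]. Xu, van den Boom, and De Schutter [8] applied DOO to continuous piecewise affine (PWA) functions over polytopes, using a Delaunay triangulation followed by edgewise subdivision with a factor $k$. Their main result [8, Proposition 10] takes $\nu$ to be a Lipschitz constant times the initial mesh size, and $\rho$ to be the ratio of successive mesh sizes.

The essential point is that $\rho<1$. In [8] this is obtained by comparing the volumes of normalized representatives of the congruence classes of cells, under a shape-dependent lower bound on $k$. Two other estimates are closely related.

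* Cells at depth $h$ have diameter $O(k^{-h})$. This goes back to Freudenthal [4]; see also [1,3] and [2, Lemma 2.5]. It gives admissible parameters with $\rho=1/k$, but in general with a larger $\nu$ than that of [8].
* Tinarrage [7, Proposition 4] proved that one subdivision of an $n$-simplex multiplies the mesh size by at most $\min\{1,\lfloor (n+1)/2\rfloor/k\}$, and that this is sharp. It gives $\rho<1$ when $k>\lfloor (n+1)/2\rfloor$, whereas the hypothesis of [8] admits $k=2$ for suitable simplices in every dimension.

We show that no estimate of the ratio is needed. A child cell shares no edge with its parent, so its diameter is strictly smaller. The ratio takes only finitely many values, so its maximum is below 1. This works for all $k\ge2$. The ingredients are known: the form of the edge vectors is due to [4,3] and is also the starting point of [7,8], and it is a textbook fact that a Euclidean simplex attains its diameter only at vertices. Our contribution is to combine them in place of the volume argument.

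One definition in [8] has to be made precise. The ratio is written there with a free depth $h$ and is asserted to be independent of $h$. This is true for $n\le2$, but not for the regular tetrahedron. We take the maximum over $h$, which changes nothing when the assertion holds, and we show that no fixed $h$ can be used instead.

Sections 2 to 4 fix the notation, the problem, and the requirement of DOO. Section 5 contains the proof and some complements. The examples in Section 6 serve only to justify the maximum over $h$, and Section 7 summarizes.

## 2 Preliminaries

Throughout, $\|\cdot\|$ is the Euclidean norm.

**Definition 1 (Ordered simplex)** *An ordered simplex in $\mathbb R^n$ is the convex hull of affinely independent points $v_0,\dots,v_n$, listed in this order. Its steps are the linearly independent vectors $e_i=v_i-v_{i-1}$, $i=1,\dots,n$. Its edge vectors are the differences $v_j-v_i$ with $i\ne j$.*

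**Definition 2 (Continuous PWA function)** *A continuous function $f$ is PWA if its domain is a union of closed polyhedra $\mathcal P_1,\dots,\mathcal P_N$ with $f(x)=\alpha_{(i)}^Tx+\beta_{(i)}$ on $\mathcal P_i$.*

**Lemma 3** *If two points $x,y$ of a simplex $\mathcal S$ satisfy $\|x-y\|=\operatorname{diam}\mathcal S$, then both are vertices. In particular, $\operatorname{diam}\mathcal S$ is the length of a longest edge.*

**PROOF.** If $x$ is not a vertex, it is the midpoint of distinct points $x',x''\in\mathcal S$. Then
$$\|x-y\|^2=\tfrac12\|x'-y\|^2+\tfrac12\|x''-y\|^2-\tfrac14\|x'-x''\|^2<(\operatorname{diam}\mathcal S)^2 .$$
The same applies to $y$. □

## 3 Problem statement

The problem is to minimize a nonconstant continuous PWA function $f$ over a full-dimensional polytope $\mathcal X\subset\mathbb R^n$ contained in its domain. Put $\alpha=\max_i\|\alpha_{(i)}\|>0$. A segment in $\mathcal X$ splits into finitely many pieces, each lying in one $\mathcal P_i$. Summing over the pieces gives
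$$|f(x)-f(y)|\le\alpha\|x-y\|\qquad\text{for all }x,y\in\mathcal X. \tag{1}$$
Inequality (1) is the only property of $f$ used in the proof.

## 4 Deterministic optimistic optimization

DOO works with a tree of cells $X^{h,d}\subseteq\mathcal X$, where $h$ is the depth and $d$ is an index. Each cell has a representative point $x^{h,d}\in X^{h,d}$. At every iteration, the algorithm splits a leaf with the smallest value of $f(x^{h,d})-\nu\rho^h$. Its analysis rests on the following condition [5,6,8].

**Requirement 1** The parameters satisfy $\nu>0$ and $\rho\in(0,1)$, and $f(x^{h,d})-f(x^*)\le\nu\rho^h$ whenever $X^{h,d}$ contains a global minimizer $x^*$.

## 5 Optimistic optimization of PWA functions

### 5.1 *Hierarchical partition of a polytope*

Triangulate $\mathcal X$ into ordered simplices $\mathcal X_1,\dots,\mathcal X_{N_{\rm t}}$, which are the cells at depth 0. A Delaunay triangulation is used in [8], but any triangulation will do. Fix an integer $k\ge2$. Each cell is split by the following rule, and the process is repeated.

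**Definition 4 (Edgewise subdivision [3,4])** *Let $\mathcal S$ be an ordered simplex with first vertex $v_0$ and steps $e_1,\dots,e_n$. In the coordinates $x=v_0+\frac1k\sum_i t_ie_i$, it is the set $\{k\ge t_1\ge\dots\ge t_n\ge0\}$. The children of $\mathcal S$ are the pieces into which it is cut by the hyperplanes $t_i\in\mathbb Z$ and $t_i-t_j\in\mathbb Z$.*

Sorting the fractional parts of the coordinates shows that each child has the form
$$z+\{y\mid 1\ge y_{\pi(1)}\ge\dots\ge y_{\pi(n)}\ge0\}$$
with $z\in\mathbb Z^n$ and $\pi$ a permutation. Its vertices are ordered by starting at $z$ and raising the coordinates $\pi(1),\dots,\pi(n)$ by one, in turn. Two properties follow directly:

* **(P1)** every child is contained in its parent;
* **(P2)** the steps of a child are the steps of its parent, permuted and divided by $k$.

### 5.2 *Parameters of the algorithm*

Let $L_{s,h}$ be the largest edge length of the cells at depth $h$ in $\mathcal X_s$. By Lemma 3, it is also their largest diameter.

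**Lemma 5** *For every $k\ge2$ and every $s$, the ratios $L_{s,h+1}/L_{s,h}$, $h=0,1,\dots$, are smaller than 1 and take only finitely many values.*

**PROOF.** Let $e_{s,1},\dots,e_{s,n}$ be the steps of $\mathcal X_s$, and consider the finite set
$$E=\Big\{\sum_{i=1}^n c_ie_{s,i}\ \Big|\ c\in\{-1,0,1\}^n,\ c\neq0\Big\}.$$
Up to sign, an edge vector is a sum of consecutive steps. So, by (P2) and induction,
$$\text{every edge vector of a cell at depth } h \text{ in } \mathcal X_s \text{ lies in } k^{-h}E. \tag{2}$$
Hence each ratio equals $\|a\|/(k\|b\|)$ for some $a,b\in E$, and there are only finitely many such numbers.

Next, let $\mathcal T$ be a cell at depth $h+1$ in $\mathcal X_s$, with parent $\mathcal S$. By (P1), $\operatorname{diam}\mathcal T\le\operatorname{diam}\mathcal S$. If equality held, then by Lemma 3 a longest edge of $\mathcal T$ would be an edge of $\mathcal S$. By (2), we would have $a=kb$ for some $a,b\in E$. This is impossible, because in the basis $(e_{s,i})$ the vector $kb$ has a coordinate $\pm k$, while $a$ has all its coordinates in $\{-1,0,1\}$. Thus $\operatorname{diam}\mathcal T<L_{s,h}$ for each of the finitely many $\mathcal T$, and so $L_{s,h+1}<L_{s,h}$. □

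**Proposition 6** *Let $f$ and $\mathcal X$ be as in Section 3, and let $k\ge2$ be any integer. Define*
$$\nu=\alpha\max_s L_{s,0},\qquad \rho_s=\max_{h\ge0}\frac{L_{s,h+1}}{L_{s,h}},\qquad \rho=\max_s\rho_s .$$
*Then $\nu>0$, $\rho\in(0,1)$, and $|f(x)-f(y)|\le\nu\rho^h$ for any two points $x,y$ of a cell at depth $h$. In particular, Requirement 1 holds for the incenters, and for any other choice of representative points.*

**PROOF.** Clearly $\nu>0$. By Lemma 5, each $\rho_s$ exists and lies in $(0,1)$, so $\rho\in(0,1)$. For $x,y$ in a cell at depth $h$ in $\mathcal X_s$, inequality (1) gives
$$|f(x)-f(y)|\le\alpha L_{s,h}\le\alpha L_{s,0}\,\rho_s^h\le\nu\rho^h. \qquad\square$$

This proves [8, Proposition 10], with the ratio maximized over $h$ and without the hypothesis on $k$. The rest of the paper is not needed for that result.

We next treat the companion statement [8, Lemma 11] on balls inside the cells. As in [8], put
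$$\theta_{s,\min}=\min_i\|e_{s,i}\|,\qquad \theta_{s,\max}=\sum_i\|e_{s,i}\|,\qquad \mu=\frac{\min_sL_{s,0}}{\max_sL_{s,0}},$$
and let $\tau_s$ be the smallest ratio of inradius to diameter among the cells in $\mathcal X_s$. By (P2), these cells have at most $n!$ shapes, so $\tau_s>0$.

**Lemma 7** *If $0<\sigma\le\mu\min_s\dfrac{\tau_s\theta_{s,\min}}{\alpha\,\theta_{s,\max}}$, then every cell at depth $h$ contains the ball of radius $\sigma\nu k^{-h}$ about its incenter.*

**PROOF.** By (P2), a cell at depth $h$ in $\mathcal X_s$ has diameter at least $k^{-h}\theta_{s,\min}$, and hence inradius at least $k^{-h}\tau_s\theta_{s,\min}$. Moreover, $\mu\nu\le\alpha L_{s,0}\le\alpha\theta_{s,\max}$, so $\sigma\nu\le\tau_s\theta_{s,\min}$. □

The constant $\sigma$ of [8] lies in this range, and the radius stated there is $\sigma\nu\rho^h$. If the ratios do not depend on $h$, then (2) forces $\rho=1/k$, and Lemma 7 gives exactly that statement. If $\rho>1/k$, that statement fails at large depths for every $\sigma>0$, because $L_{s,h}\le k^{-h}\theta_{s,\max}$. When both properties are wanted with one rate, the classical choice $\nu=\alpha\max_s\theta_{s,\max}$, $\rho=1/k$ provides them, with a suitably smaller $\sigma$.

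**Remark 8** Only finitely many depths are needed to compute $\rho_s$. By [3], $h$ subdivisions with factor $k$ give the same cells as one subdivision with factor $k^h$. If $k^h\ge n$, the set $\{k^h\ge t_1\ge\dots\ge t_n\ge0\}$ contains the unit cube with lowest corner $(n-1,\dots,1,0)$, so every permutation of the steps occurs. Therefore
$$L_{s,h}=k^{-h}\Lambda_s\quad\text{if }k^h\ge n,\qquad\text{where }\Lambda_s=\max_{I\subseteq\{1,\dots,n\}}\Big\|\sum_{i\in I}e_{s,i}\Big\| . \tag{3}$$
In particular, the ratio equals $1/k$ once $k^h\ge n$. For $n\le2$ we have $\Lambda_s=L_{s,0}$, so the ratio equals $1/k$ at every depth. This covers the numerical experiments of [8].

**Remark 9** The hypothesis in [8] is $k>\max_s\gamma_s^{1/n}$. Here $\gamma_s$ is the ratio of the largest to the smallest volume of the cells in $\mathcal X_s$, after each is rescaled to diameter 1. By (P2), a cell $\mathcal T$ at depth $h$, magnified by $k^h$, has the same volume as $\mathcal X_s$ and has every $e_{s,i}$ as an edge vector. So $\gamma_s^{1/n}$ is the ratio of the largest to the smallest value of $k^h\operatorname{diam}\mathcal T$ over all these cells. This gives
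$$k\rho_s\le\gamma_s^{1/n}\le\frac{\Lambda_s}{\max_i\|e_{s,i}\|}. \tag{4}$$
The first inequality is the bound on the ratio in [8, Lemma 9]. We use the second to check that the examples below satisfy the hypothesis of [8].

## 6 Examples

In both examples, $\mathcal X$ is a single ordered simplex, and we omit the index $s$.

**The ratio can depend on the depth.** Take a regular tetrahedron with unit edges, and $k=2$. Every nonempty sum of distinct steps has length 1, except $e_1+e_3$, which has length $\sqrt2$ (compare [2, Lemma 2.4]). The child with $z=(1,0,0)$ and $\pi=(2,3,1)$ has the edge vector $(e_1+e_3)/2$. Together with (3), this gives
$$L_0=1,\qquad L_1=\sqrt2/2,\qquad L_2=\sqrt2/4 .$$
The first two ratios are $1/\sqrt2$ and $1/2$, although $\gamma^{1/3}\le\sqrt2<k$ by (4).

**No fixed depth can replace the maximum.** We start with a general observation. Take a cell at depth $h$ with an edge of length $L_h$, and let $p$ be its incenter. One endpoint $x^*$ of this edge satisfies $\delta=\|p-x^*\|\ge L_h/2$. With $w=(p-x^*)/\delta$, define
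$$f(x)=\min\{|w^T(x-x^*)|,\ \delta\}.$$
This is a continuous nonconvex PWA function with $\alpha=1$ and minimizer $x^*$, and $f(p)-f(x^*)=\delta$. Hence, with incenters as representative points and $\nu=\alpha L_0$, a value $\rho$ can satisfy Requirement 1 for all such functions only if
$$L_0\,\rho^h\ge L_h/2\qquad\text{for all }h. \tag{5}$$

Now let $n=81$, let $u_1,u_2\in\mathbb R^n$ be orthonormal, and put
$$e_1=10u_1,\qquad e_i=(-1)^iu_2\quad(i=2,\dots,81).$$
These steps are linearly dependent. However, $\Lambda$ and each $L_h$ are maxima of finitely many norms of fixed linear combinations of the $e_i$, so they are defined and continuous for arbitrary steps. The strict inequalities below therefore survive a small perturbation that makes the steps independent.

We have $L_0=\sqrt{101}$ and $\Lambda=\|10u_1+40u_2\|=10\sqrt{17}$. Since $\Lambda/\|e_1\|=\sqrt{17}<10$, inequality (4) shows that the perturbed simplex satisfies the hypothesis of [8] for every $k\ge10$.

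* *Ratio taken at depth 0.* Let $k=10$. An edge vector at depth 1 has $u_1$-component at most 1 in absolute value, by (2). The same holds for its $u_2$-component, since the $u_2$-coordinate ranges over an interval of length 1 on $\mathcal X$. So $L_1\le\sqrt2$, while $L_2=\sqrt{17}/10$ by (3). For $\rho=L_1/L_0$ we get
$$L_0\rho^2\le\frac2{\sqrt{101}}<\frac15<\frac{\sqrt{17}}{20}=\frac{L_2}2,$$
which violates (5).

* *Ratio taken at a depth $h\ge1$.* Let $k=100$. By (3), every such ratio equals $\rho=1/100$, and $L_1=\sqrt{17}/10$. Then
$$L_0\rho=\frac{\sqrt{101}}{100}<\frac{\sqrt{17}}{20}=\frac{L_1}2,$$
which again violates (5).

## 7 Conclusions

We have proved the parameter bound of [8] from two facts about edgewise subdivision: diameters decrease strictly, and the ratio of successive mesh sizes takes finitely many values. With this ratio maximized over the depth, the bound holds for every triangulation of a full-dimensional polytope, every $k\ge2$, and every choice of representative points. The maximum cannot in general be replaced by the value at a fixed depth. The companion statement on inscribed balls holds with the rate $1/k$, which equals $\rho$ whenever the ratios are constant.
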